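\documentclass[a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{invariant}[theorem]{Invariant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lefty}{\texttt{Left}}

\title{Recovering Exact Majority from Every Reachable Configuration in
$O(\log n)$ Parallel Time with $O(\log n)$ States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population protocol runs on $n$ anonymous nodes that interact in uniformly random pairs. In the \emph{exact majority} problem every node has a black or white input, and all nodes must report which color is more common. The known fast protocols with $O(\log n)$ states keep the nodes nearly synchronized. They tolerate small deviations, but answer a large one by switching to a backup protocol that can take $\Omega(n)$ parallel time.

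We ask whether every deviation can be repaired, and show that it can at no asymptotic cost. For all sufficiently large $n$ we give a protocol with $O(\log n)$ states whose transitions are deterministic, symmetric, and depend on $\lceil\log n\rceil$. Suppose that, starting from an initial configuration, an adversary chooses the interactions and changes the inputs for any finite number of steps. Once the inputs are fixed and the scheduler is random, the protocol falls silent with the correct output (black, white or tie) in $O(\log n)$ expected parallel time. The probability that it takes longer than $t$ is $2^{-\Omega(t)}$ for every $t$ above a constant multiple of $\log n$. Both time bounds are optimal up to the hidden constants.
\end{abstract}

\section{Introduction}

A population protocol~\cite{AADFP} describes a computation by $n$ anonymous nodes. In every step a scheduler picks a uniformly random pair of nodes, and the two update their states by a common transition function. A configuration is \emph{stable} if no sequence of interactions changes an output, and \emph{silent} if no interaction changes a state. \emph{Parallel time} counts interactions in units of $n$. As in Ben-Nun, Kopelowitz, Kraus and Porat~\cite{BKKP}, a $\langle f,g\rangle$ protocol uses $f$ parallel time and $g$ states, and we require transitions to be \emph{symmetric}: there is no initiator and no coin, so two nodes that meet in equal states leave in equal states.

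\paragraph{Majority and recovery.}
Every node $u$ has an input $x_u\in\{+1,-1\}$, standing for black or white. All nodes must output $\operatorname{sgn}(\sum_u x_u)$, where $0$ reports a tie.

The protocol of~\cite{BKKP} has three defenses against an unlucky schedule. The \lefty{} power-of-two choices strategy keeps most clocks together. Catch-up phases repair the work of the few nodes that go out-of-sync. If more than that goes wrong, the computation is abandoned and the output is taken from a slow backup protocol. We ask how far catching up can go. \emph{Can the nodes catch up quickly after an arbitrarily bad schedule, so that the computation never has to be abandoned?}

Call a configuration \emph{reachable} if some finite sequence of interactions and input changes produces it from an initial configuration. We want fast stabilization from every reachable configuration, once the inputs are fixed and the scheduler is random. The question is already meaningful without input changes. Allowing them gives the \emph{stabilizing inputs} model of Angluin et al.~\cite{AACFJP}.

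\paragraph{Previous work.}
The four-state protocol of~\cite{DV,MNRS} is always correct, but needs $\Omega(n)$ parallel time when the margin is one~\cite{AGV}. Faster protocols alternate cancellation and splitting, an idea of Angluin et al.~\cite{AAE}. This approach led to complexities $\langle O(\log^2n),O(\log^2n)\rangle$~\cite{BCER}, $\langle O(\log^2n),O(\log n)\rangle$~\cite{AAG}, $\langle O(\log^{5/3}n),O(\log n)\rangle$~\cite{BEFKKR} and $\langle O(\log^{3/2}n),O(\log n)\rangle$~\cite{BKKP}. The state of the art is the $\langle O(\log n),O(\log n)\rangle$ protocol of Doty et al.~\cite{DEGSSU}, which uses asymmetric transitions. All of these bounds concern executions that are random from the start, and all of these protocols rely on a slow backup. Averaging protocols need no backup, but they use polynomially many states~\cite{AGV,MAABS}, or $O(\log^2n)$ states and $O(\log^3n)$ parallel time~\cite{AAEGR}. For monotone, output-dominant protocols that stabilize in $n^{1-\Omega(1)}$ expected parallel time, $\Omega(\log n)$ states are necessary~\cite{AAG}.

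Chen et al.~\cite{CCDS} call a reachable configuration from which stabilization must be slow a \emph{speed fault}. They show that systems with a constant number of states avoid speed faults only for predicates that depend on which inputs are present, and majority is not such a predicate.

Protocols for \emph{adaptive} majority~\cite{BBHK,GGS} recover from arbitrary configurations in $O(\log n)$ parallel time. However, they need a large margin, and they guarantee the answer only for a polynomially long period. Silent exact majority from arbitrary configurations requires $\Omega(n)$ states and $\Omega(n)$ expected parallel time~\cite{KESOI}. The restriction to reachable configurations is therefore necessary for our result.

\paragraph{Our results and techniques.}
For all sufficiently large $n$ we give a deterministic symmetric protocol with $O(\log n)$ states. From every reachable configuration, the parallel time $T$ until it is silent and correct satisfies
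\[
\Pr[T>t]\le 2^{-t/C}\qquad\text{for all }t\ge C\log n,
\]
where $C$ is an absolute constant (Theorem~\ref{thm:main}). Thus the time and state bounds of~\cite{DEGSSU} can be achieved after any history of interactions and input changes, and with the best possible tail. To our knowledge, no earlier protocol with polylogarithmically many states was shown to have this tail, even from its initial configuration. Like the main protocol of~\cite{DEGSSU}, ours depends on $\lceil\log n\rceil$. Its constants are very large, and we have not optimized them.

The protocol makes repeated passes over a collection of signed tokens and \emph{never changes their sum}, except to record an input. A pass that goes wrong therefore loses no information. We show that a single pass of $O(\log n)$ parallel time is likely to bring any such collection into a form where the sign of the sum can be verified by pairwise checks. The minority tokens are not eliminated. Instead, a set of \emph{judges}, whose size is guaranteed under every schedule, collects enough weight to outweigh them. If the checks succeed, the protocol falls silent. Otherwise another pass begins.

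Several ingredients are borrowed. Splitting at constant time per level, and reserve nodes that sample a level, are due to Doty et al.~\cite{DEGSSU}, and our role assignment is a variant of theirs. Merging equal powers of two appears in~\cite{AAEGR}. Two-choice clocks were introduced in~\cite{AAG}, and their symmetric form, based on the \lefty{} strategy~\cite{V,BCSV}, comes from~\cite{BKKP}. Our reset follows Burman et al.~\cite{BCCDNSX}. We analyze the clock with the potential of Peres et al.~\cite{PTW}, and obtain concentration from a second, steeper potential, as in Los and Sauerwald~\cite{LS}.

Section~\ref{sec:tokens} explains what makes restarting difficult, and Section~\ref{sec:protocol} defines the protocol. Sections~\ref{sec:restart} and~\ref{sec:pass} analyze it, using a bound on the clocks that is proved in Section~\ref{sec:left}.

\subsection{Preliminaries}

Logarithms are to base $2$, and $n$ is sufficiently large. In the analysis, w.h.p.\ means with probability $1-O(n^{-1/2})$.

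We work in continuous time, where every unordered pair of nodes interacts according to its own Poisson process of rate $1/n$. The sequence of pairs is that of the random scheduler, and each node interacts at rate less than $1$. We return to parallel time in Theorem~\ref{thm:main}. Two standard facts are used without comment. A broadcast within a fixed set of $\Omega(n)$ nodes takes $O(\log n)$ time w.h.p.~\cite{AAE}. If each of at most $n$ events occurs at rate $\Omega(1)$, then w.h.p.\ all of them occur within $O(\log n)$ time.

The \emph{drift} of a function $X$ of the configuration is its expected change per unit of time. Subtracting the integrated drift from $X(t)-X(0)$ leaves a martingale $N(t)$, the \emph{noise}. Let $V$ be the expected sum of the squared jumps of $X$ up to a bounded stopping time $\rho$. Then $\E N(\rho)^2=V$. By Doob's inequality, with probability at least $1-V/\lambda^2$ we have $|N(t)|\le\lambda$ for all $t\le\rho$.

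\begin{lemma}\label{lem:drift}
Suppose that $X\ge0$ has drift at most $-aX+b$ before $\rho$, where $a>0$ and $b\ge0$.
\begin{enumerate}
\item[(i)] $\E[X(t)\mathbf 1_{t\le\rho}]\le e^{-at}\,\E X(0)+b/a$.
\item[(ii)] With probability at least $1-V/\lambda^2$, we have $X(t)\le e^{-at}X(0)+b/a+2\lambda$ for all $t\le\rho$.
\item[(iii)] If $a=\Omega(1)$, $b=0$, $X(0)\le n^{O(1)}$, and all nonzero values of $X$ are at least $1$, then w.h.p.\ $X$ vanishes within $O(\log n)$ time, unless $\rho$ comes first.
\end{enumerate}
\end{lemma}

\begin{proof}
The process $e^{at}X(t)-(b/a)(e^{at}-1)$, stopped at $\rho$, is a supermartingale. This gives (i), and Markov's inequality then gives (iii). For (ii), suppose that $|N|\le\lambda$ up to $\rho$. The continuous function $Y=X-N$ satisfies $Y'\le-aY+a\lambda+b$ between jumps, so $Y(t)\le e^{-at}X(0)+\lambda+b/a$.
\end{proof}

Once a condition has been shown to hold w.h.p., we stop the process at its first violation in all later estimates and add the failure probabilities. In particular, we never condition on future events.

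\section{Cancellation and Splitting}\label{sec:tokens}

The protocols of~\cite{BKKP,DEGSSU} can be described in terms of tokens. A \emph{token} is a number $\pm2^\ell$. Its \emph{level} is $\ell$ and its \emph{mass} is $2^\ell$. A node holds at most one token, and is otherwise \emph{empty}. Initially, the inputs are represented by tokens of one high level. Two opposite tokens may \emph{cancel}. A token may \emph{split} by giving half of its value to an empty node. Both operations preserve the sum. A clock paces the splits, so that most tokens have nearly the same level and cancellations are frequent.

\subsection{Barriers to Restarting}

The obvious alternative to a backup is to discard the tokens and restart from the inputs. But a node can sleep through a restart and wake up holding an old token, which corrupts the sum. Numbering the attempts helps only until the numbers run out.

We therefore keep all tokens, which raises three difficulties. First, the tokens may occupy all available nodes and be scattered over $\Theta(\log n)$ levels. Then nothing can split, and matching tokens seldom meet. Second, a few tokens may carry almost all of the mass, so estimates of densities do not suffice. Third, minority tokens may lie far below all majority tokens and have nothing to cancel with. Doty et al.\ let a large token absorb a small one and forget the exact result. We cannot do so, because a later pass may need that value.

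\section{An \texorpdfstring{$\langle O(\log n),O(\log n)\rangle$}{<O(log n),O(log n)>} Protocol without a Backup}\label{sec:protocol}

We use the parameters
\[
\ell_0=\lceil\log n\rceil+32,\qquad H=2\ell_0,\qquad k=2^{50},\qquad \eta=2^{-46},\qquad \alpha=10^{-6}.
\]
Two more parameters, $Z$ and $D$, are large constant multiples of $\lceil\log n\rceil$. We fix $Z$ in Lemma~\ref{lem:alarm} and choose $D$ last.

\paragraph{Creating workers and clocks.}
Roles are assigned in twelve stages. A node enters a stage \emph{undecided}, with a parity bit equal to $0$, and eventually receives the outcome \emph{stop} or \emph{go}. After \emph{go} it enters the next stage. For each stage in which it is decided, a node remembers its outcome and a flag, initially $0$. The following rules apply to two nodes that have both reached stage $i$.
\begin{itemize}
\item If both are undecided in stage $i$ and have equal parities, both flip their parities. If their parities differ, the node of parity $0$ stops and the other goes.
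\item If $u$ is decided in stage $i$ and $v$ is not, then $v$ receives the outcome opposite to that of $u$ if the flag of $u$ is $0$, and the same outcome otherwise. Then $u$ flips its flag.
\end{itemize}
Nodes that stop in stage $2$ are \emph{reserves}. Those that stop in stages $3$ and $4$ form the sets $L$ and $R$ of left and right \emph{clocks}. Those that stop in any other stage are \emph{main workers}, and those that go in all twelve stages are \emph{judges}. Main workers, reserves and judges are all called \emph{workers}. An interaction that involves a node without a role has no effect beyond these rules. A reachable configuration is \emph{complete} if all nodes have roles.

\begin{lemma}\label{lem:roles}
Every complete configuration has at least $n/3$ main workers, $n/9$ reserves, $n/27$ left clocks and $n/81$ right clocks. It has between $3^{-12}n$ and $n/128$ judges. From any reachable configuration, w.h.p.\ a complete one is reached within $O(\log n)$ time.
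\end{lemma}

\begin{proof}
Fix a stage. Let $s$ and $g$ count its outcomes \emph{stop} and \emph{go}, and let $s_1$ and $g_1$ count those among them with flag $1$. Every rule preserves the equation $s-g=g_1-s_1$. Hence $s\le2g$ and $g\le2s$, so each outcome is received by between a third and two thirds of the decided nodes. The size bounds follow, since $(2/3)^{12}<1/128$.

For the time bound, suppose that all earlier stages have finished. The current stage then has a fixed set of $q=\Omega(n)$ participants. Suppose that none is decided. If their parities are all equal, the next interaction among them makes the parities unequal. While they are unequal, a decision occurs at rate at least $(q-1)/n$, and equality returns at rate at most $1/n$. So a first decision occurs within $O(1)$ expected time from any configuration, and hence within $O(\log n)$ time w.h.p. From then on, decisions spread as a broadcast.
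\end{proof}

\paragraph{States.}
Besides its input and role, each node $u$ stores an output, initially $x_u$, and a value $p_u\in\{-1,0,1\}$, initially $0$. The value $p_u$ records what $u$ has contributed to the tokens. We say that $u$ is \emph{in debt} if $p_u\ne x_u$.

A worker holds at most one token, of level between $0$ and $H$. An empty reserve may instead hold a \emph{label} $(s,\ell)$, consisting of a sign and a level. Every worker has a \emph{mode}: rest, merge, sweep, catch-up or sort. In merge mode it also stores a \emph{side}, left or right. In sweep mode it may hold a \emph{permit}, which it loses when its token or its mode changes. A new worker is empty and at rest.

A clock is in one of three conditions.
\begin{itemize}
\item \emph{Resetting}, with a timer in $\{1,\dots,Z\}$.
\item \emph{Running}, with a counter $c\in\{0,\dots,9D-1\}$. A new clock runs with $c=0$.
\item \emph{Idle}, in which case its counter is taken to be $9D$. An idle clock may hold a \emph{claim} $(s,\theta)\in\{-1,0,1\}\times\{0,\dots,H\}$.
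\end{itemize}
The counter values in $[iD,(i+1)D)$ form \emph{block} $i$. Blocks $1,3,5,7$ have the modes merge, sweep, catch-up and sort, respectively. The even blocks are buffers with mode rest. Resetting and idle clocks also have mode rest. The \emph{threshold} of a counter $c$ is
\[
h(c)=(7D/2-c)/k .
\]
Each node stores one number of size $O(\log n)$ and $O(1)$ further bits, so there are $O(\log n)$ states.

\paragraph{The state transition function.}
The following \emph{token rules} are applied first. At most one of them applies to a given pair.
\begin{itemize}
\item \emph{Deposit.} An empty worker in merge mode that meets a node $v$ in debt receives the token $(x_v-p_v)2^{\ell_0}$, and $v$ sets $p_v\leftarrow x_v$. This may happen in both directions at once.
\item \emph{Cancel.} Two workers that hold opposite tokens, and are both in merge mode or both in sweep mode, become empty.
\item \emph{Merge.} Suppose that two workers in merge mode have different sides and hold equal tokens of level below $H$. The left one takes the sum, and the right one becomes empty.
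\item \emph{Split.} A worker with a permit splits its token with an empty main worker in sweep mode.
\item \emph{Label.} An empty unlabeled reserve in catch-up mode that meets a worker with token $s2^\ell$ takes the label $(s,\ell)$.
\item \emph{Catch up.} Suppose that a reserve with label $(s,\ell)$ meets a worker whose token has sign $-s$ and level greater than $\max(\ell-27,0)$. If both are in catch-up mode, they split the token and the label is erased.
\item \emph{Swap.} Suppose that a judge meets a non-judge that holds a token, and both are in sort mode. They exchange their holdings if the judge is empty or has a token of lower level.
\end{itemize}
Next, a worker that meets a clock adopts the mode of that clock. If the mode is merge, the worker copies the side of the clock and erases any label. If the mode is sweep, the counter is $c$, and the worker has a token of level greater than $\max(h(c),0)$, then the worker receives a permit.

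To describe the \emph{clock rules}, we say that a judge with a token $s2^\ell$, where $\ell\ge1$, \emph{offers} the pair $(s,\ell)$. Every other judge offers $(0,20)$, and an idle clock with a claim offers that claim. All tests below use the states before the interaction.
\begin{itemize}
\item \emph{Reset.} Suppose that two clocks meet, at least one is resetting, and the largest timer is $r$. Both get timer $r-1$, or both start running with counter $0$ if $r=1$. No other clock rule applies to this pair.
\item \emph{Tick} (the \lefty{} strategy). When a left clock meets a right clock, the one with the smaller counter increments it, and the left one does so in a tie. A counter never exceeds $9D$. A clock that reaches $9D$ becomes idle without a claim.
\item \emph{Check.} An idle clock $u$ that meets a node $v$ raises an \emph{alarm}, which means that it starts resetting with timer $Z$, in any of these cases:
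\begin{enumerate}
\item[(a)] $v$ is in debt;
\item[(b)] $u$ claims $(s,\theta)$, and $v$ offers a pair whose first entry is not $s$;
\item[(c)] $u$ claims $(s,\theta)$, and $v$ holds a token of level above $\theta-20$ whose sign is not $s$.
\end{enumerate}
If $u$ raises no alarm and $v$ offers a pair, then $u$ adopts that pair as its claim, provided that $u$ has no claim or the pair has a smaller second entry.
\item \emph{Output.} A node that meets an idle clock with claim $(s,\theta)$ sets its output to $s$.
\end{itemize}
All rules are deterministic and symmetric. Both the rules and input changes preserve the following.

\begin{invariant}\label{inv:sum}
In every reachable configuration, the tokens sum to $2^{\ell_0}\sum_u p_u$.
\end{invariant}

\paragraph{Correctness.}
From now on the inputs are fixed, and $S=2^{\ell_0}\sum_u x_u$. A pair $(s,\theta)$ \emph{certifies} a complete configuration if
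\begin{itemize}
\item no node is in debt,
\item every judge offers a pair $(s,\theta')$ with $\theta'\ge\theta$, and
\item every token whose sign is not $s$ has level at most $\theta-20$.
\end{itemize}
The configuration is \emph{final} if, in addition, all clocks are idle with claim $(s,\theta)$, all workers are at rest, and all outputs equal $s$.

\begin{lemma}\label{lem:final}
A final configuration is silent, and its outputs are correct.
\end{lemma}

\begin{proof}
Silence follows by inspecting the rules. By Invariant~\ref{inv:sum}, the tokens sum to $S$. If $s\ne0$, then Lemma~\ref{lem:roles} gives
\[
sS\ \ge\ 3^{-12}n2^\theta-n2^{\theta-20}\ >\ 0 .
\]
If $s=0$, then $\theta\le20$, so all tokens have level $0$. Hence $|S|\le n<2^{\ell_0}$. Since $S$ is a multiple of $2^{\ell_0}$, it is zero.
\end{proof}

\paragraph{Concentration of the clocks.}
For a complete configuration, put $m=|L|+|R|$ and $\nu=|L||R|/(nm)$. Then $m\ge4n/81$ and $1/162\le\nu\le1/4$. The \emph{uncapped process} applies only the tick rule, with no upper bound on the counters. As long as no clock is resetting, the protocol's counters are those of the uncapped process truncated at $9D$. We prove the next lemma in Section~\ref{sec:left}.

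\begin{lemma}\label{lem:left}
Start the uncapped process with counters in $[0,G\log n]$ of average $\mu_0$, where $G$ is a constant, and let $\bar c(t)=\mu_0+\nu t$. There is a time $t_0=O(\log n)$, with a hidden constant depending only on $G$, such that for every constant $Q$, w.h.p.
\begin{equation}\label{eq:clock}
\sum_{v\in L\cup R}e^{\alpha|c_v(t)-\bar c(t)|}\le5n\qquad\text{for all }t\in[t_0,Q\log n].
\end{equation}
In particular, every counter is then within $\alpha^{-1}\ln(5n)$ of $\bar c(t)$.
\end{lemma}

\section{Checking and Restarting}\label{sec:restart}

We first show that any complete configuration quickly leads either to a final configuration or to a joint restart of all clocks.

\begin{lemma}\label{lem:timers}
From any complete configuration, w.h.p.\ within $O(Z+\log n)$ time either an alarm is raised or no clock is resetting.
\end{lemma}

\begin{proof}
Give weight $3^r$ to a clock with timer $r$, and weight $0$ to all other clocks. In the absence of alarms, an interaction between two clocks removes at least a third of their combined weight. So the total weight $X\le n3^Z$ has drift at most $-\frac{m-1}{3n}X$. Apply Lemma~\ref{lem:drift}.
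\end{proof}

\begin{lemma}\label{lem:check}
From any complete configuration, w.h.p.\ within $O(\log n)$ time either an alarm is raised or a final configuration is reached.
\end{lemma}

\begin{proof}
Stop at the first alarm. Each of the following steps takes $O(\log n)$ time w.h.p. The timers disappear by Lemma~\ref{lem:timers}. All clocks then become idle, by Lemma~\ref{lem:left} with $G\log n\ge9D$. Next, every worker meets a clock and comes to rest. From then on tokens and debts do not change. Every clock then meets a judge, and so holds a claim.

The first entry of a claim cannot change before an alarm. If two clocks disagree on it, then at least $m-1$ pairs of clocks disagree, and an alarm occurs at rate $\Omega(1)$. So suppose that all claims have first entry $s$. A node in debt, or a judge that offers a different first entry, causes an alarm at its next meeting with a clock.

If there is no such node, let $\theta$ be the smallest second entry of any offered pair. It reaches all clocks by a broadcast. After that, a token of level above $\theta-20$ whose sign is not $s$ causes an alarm when its holder meets a clock. If there is no such token, then $(s,\theta)$ certifies the configuration. The configuration is final once every node has met a clock again.
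\end{proof}

\begin{lemma}\label{lem:alarm}
There are a choice of $Z$ and a constant $G_0$, both independent of $D$, such that the following holds when $D>G_0\log n$. If an alarm is raised in a complete configuration, then w.h.p.\ within $O(\log n)$ time there is a moment at which all clocks are running with counters at most $G_0\log n$.
\end{lemma}

\begin{proof}
Call the clock that raised the alarm \emph{informed}, and let every clock that meets an informed clock become informed. W.h.p.\ all clocks are informed within some time $t_1=O(\log n)$.

A \emph{chain} is a time-ordered sequence of interactions after the alarm in which consecutive interactions share a node. The expected number of chains of length $Z$ within time $t_1$ is at most $n(2t_1)^Z/Z!$. For $Z\ge\max(4et_1,2\log n)$ this is at most $1/n$, so w.h.p.\ there is no such chain. Let $d_v$ be the length of the longest chain so far whose last interaction involves $v$. By induction on the interactions, every informed clock $v$ has timer at least $Z-d_v\ge1$. Thus all clocks are resetting at time $t_1$.

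After time $t_1$, no alarm is possible until a counter has climbed from $0$ to $9D$. By Lemma~\ref{lem:timers}, w.h.p.\ either this happens or the timers disappear within a further time $t_2=O(\log n)$. By a Chernoff bound there is a constant $G_0$ such that w.h.p.\ no node has more than $G_0\log n$ interactions in time $t_2$. This excludes an alarm and also bounds the counters.
\end{proof}

We call a complete configuration \emph{fresh} if all clocks are running with counters at most $G_0\log n$. Nothing is assumed about the workers of a fresh configuration.

\section{Repairing the Tokens in One Pass}\label{sec:pass}

In this section the execution starts from a fresh configuration at time $0$, and $\bar c(t)$ is as in Lemma~\ref{lem:left}. For $1\le i\le8$, \emph{core $i$} is the time interval in which
\[
(i+\tfrac18)D\le\bar c(t)\le(i+\tfrac78)D .
\]
Each core lasts at least $3D$, and core $8$ ends at time $O(D)$. The $O(\log n)$ waiting times within the proofs below do not depend on $D$. We choose $D$ so that their sum is less than $D$, and so that $3D/(8k)\ge H+1$.

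\begin{lemma}\label{lem:timing}
If $D$ is a sufficiently large multiple of $\lceil\log n\rceil$, then w.h.p.\ the following holds from the start of core $1$ to the end of core $8$. All clocks are running, and \eqref{eq:clock} holds. During core $i$, all clocks are in block $i$ and all workers have its mode. Between cores $i$ and $i+1$, only the modes of these two blocks occur.
\end{lemma}

\begin{proof}
There is a $t_3=O(\log n)$ such that w.h.p.\ every worker meets a clock in every interval of length $t_3$ before the end of core $8$. Take $D$ so large that core $1$ starts after time $t_0+t_3$, and that $t_3$ and $\alpha^{-1}\ln(5n)$ are at most $D/20$.

By Lemma~\ref{lem:left}, all uncapped counters are within $D/20$ of $\bar c(t)$ from time $t_0$ on. Counters only increase, so none reaches $9D$ by the end of core $8$, and there is no alarm. From the start of core $1$, the counter most recently seen by any worker is within $D/20+\nu t_3<D/8$ of $\bar c(t)$.
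\end{proof}

\subsection{Making Room}

Scattered tokens may merge at a rate of only $\Theta(1/\log n)$ per token. This is enough, since we only need to reduce their number by a constant factor, and we only need to do so once.

\begin{lemma}\label{lem:merge}
W.h.p., at the end of core $2$ there are at most $\eta n$ tokens, and there are no debts, labels or permits.
\end{lemma}

\begin{proof}
Consider core $1$. Let $P\le3n$ be the number of tokens plus twice the number of nodes in debt. Every deposit, cancellation and merge decreases $P$. For each of the $2H$ token values $x$ of level below $H$, let $a_x$ and $b_x$ count its holders with side left and right, respectively. Put
\[
U=\frac1n\sum_x a_xb_x,\qquad Y=3P-U .
\]
Removing a token decreases $U$ by at most $1$, and adding a token does not decrease it. Hence every deposit, cancellation and merge decreases $Y$ by at least $1$. Merges occur at rate exactly $U$. Changes of side contribute
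\[
\frac1n\sum_x\Big(\frac{|R|}{n}a_x(a_x-b_x-1)+\frac{|L|}{n}b_x(b_x-a_x-1)\Big)
\ \ge\ \frac1{81n}\sum_x(a_x^2+b_x^2)-U-1
\]
to the drift of $U$. If $r$ is the total rate of deposits and cancellations, the drift of $Y$ is therefore at most
\[
1-r-\frac1{81n}\sum_x(a_x^2+b_x^2).
\]
While $P>\eta n$, this is $-\Omega(n/\log n)$, as the following cases show.
\begin{itemize}
\item If at least $\eta n/8$ tokens have level below $H$, then $\sum_x(a_x^2+b_x^2)\ge(\eta n/8)^2/(4H)$ by the Cauchy--Schwarz inequality.
\item Otherwise, suppose that at least $\eta n/4$ tokens have level $H$. By Invariant~\ref{inv:sum}, the numbers of positive and negative tokens of level $H$ differ by at most $n2^{\ell_0-H}+\eta n/16\le\eta n/8$. So each sign occurs at least $\eta n/16$ times at this level, and $r=\Omega(n)$.
\item In the remaining case there are fewer than $\eta n/2$ tokens, so more than $\eta n/4$ nodes are in debt. Each of them meets an empty worker at rate at least $1/4$, and again $r=\Omega(n)$.
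\end{itemize}
We have $-n\le Y\le9n$. The jumps of $Y$ are bounded, so its noise during the core has variance $O(n\log n)$ and w.h.p.\ stays within $\pm n$. Hence $P\le\eta n$ within $O(\log n)$ time. After that, each remaining debt is paid at rate at least $1/4$, so all are paid within a further $O(\log n)$ time.

Once there are no debts, the number of tokens cannot increase until core $2$ has ended. Workers in merge mode have no labels, and no label is created before the end of core $4$. Workers at rest have no permits.
\end{proof}

\subsection{The Sweep}

From the end of core $2$ to the end of core $8$, tokens only split, cancel and move, and they sum to $S$. Let the \emph{minority mass} $M$ be the smaller of the total positive mass and the total negative mass. The total mass is $|S|+2M$. Neither $M$ nor the mass above any fixed level can increase.

Let $\bar h(t)=h(\bar c(t))$. For $0\le j\le H$, \emph{round $j$} is the interval in which $\bar h$ falls from $j+\frac34$ to $j+\frac14$. We denote its end by $e_j$. The rounds occur in decreasing order of $j$. They all lie in core $3$ and have length $\tau=k/(2\nu)\ge2k$.

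We first show that few tokens run ahead of the clocks.

\begin{lemma}\label{lem:light}
W.h.p., for every $j$, there are at most $2\eta n$ tokens of level below $j$ at all times from the end of core $2$ until $e_j$.
\end{lemma}

\begin{proof}
At a time $t\le e_j$, a clock with threshold below $j$ is ahead of $\bar c(t)$ by more than $k/4+\nu(e_j-t)$. By \eqref{eq:clock}, there are at most $5ne^{-\alpha k/4-\alpha\nu(e_j-t)}$ such clocks. So the number of interactions involving such a clock, from the end of core $2$ until $e_j$, is dominated by a Poisson variable of mean
\[
\frac{5ne^{-\alpha k/4}}{\alpha\nu}\le\frac{\eta n}4 .
\]
This number is at most $\eta n/2$, except with probability $e^{-\Omega(n)}$.

Every split of a token of level at most $j$ uses up a permit obtained in one of these interactions. It adds at most two tokens of level below $j$. By Lemma~\ref{lem:merge}, there were at most $\eta n$ tokens to begin with.
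\end{proof}

Let $j^*$ be the least nonnegative integer with $|S|\le n2^{j^*}/12$. We call it the \emph{critical level}. If $S=0$, then $j^*=0$. Otherwise $2^{\ell_0}\le|S|\le n2^{\ell_0}$, and so
\begin{equation}\label{eq:critical}
36\le j^*<H\qquad\text{and}\qquad|S|>n2^{j^*}/24 .
\end{equation}
In the sums below, $\ell$ ranges over the levels of the tokens, with one term per token.

\begin{lemma}\label{lem:round}
W.h.p., for every $j$ with $j^*\le j\le H$, at time $e_j$ we have
\begin{equation}\label{eq:round}
M\le3\eta n2^j\qquad\text{and}\qquad\sum_{\ell>j}4^{\ell-j}\le\eta n .
\end{equation}
If $S=0$, then w.h.p.\ all tokens have level $0$ at the end of core $3$.
\end{lemma}

\begin{proof}
For $j=H$, \eqref{eq:round} follows from Lemma~\ref{lem:merge}. We stop the process at the first $e_j$ at which \eqref{eq:round} fails, and show that each round has failure probability $O(1/n)$. Consider round $j$, where $j^*\le j<H$.

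\emph{Available nodes.} The total mass is at most $(1/12+12\eta)n2^j$. By Lemma~\ref{lem:light}, there are thus at most $(1/12+14\eta)n\le n/6$ tokens during the round. So at least $n/6$ main workers are empty. A clock with threshold at least $j+1$ is at least $k/4$ behind $\bar c(t)$. By \eqref{eq:clock}, at least $4n/81-5ne^{-\alpha k/4}\ge n/25$ clocks have threshold below $j+1$.

\emph{High tokens.} For $q\in\{4,16\}$, give a token of level $\ell>j$ the weight $q^{\ell-j}$, multiplied by $3/4$ if its holder has a permit. Let $X_q$ be the total weight. No interaction increases $X_q$. A weighted token without a permit obtains one at rate at least $1/25$, and loses a quarter of its weight. With a permit, it splits at rate at least $1/6$, and at least a third of its weight disappears. Therefore $X_q$ has drift at most $-X_q/100$.

A single token may account for much of $X_4$, so we use $X_{16}$ to bound the noise. Let $z_j$ be the expectation of $\sum_{\ell>j}16^{\ell-j}$ at time $e_j$, counting executions that were stopped earlier as $0$. With the same convention, $\E X_{16}\le16(z_{j+1}+n)$ at the start of round $j$. By Lemma~\ref{lem:drift}(i),
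\[
z_j\le\tfrac43e^{-\tau/100}\cdot16(z_{j+1}+n)\le\tfrac12(z_{j+1}+n).
\]
Since $z_H=0$, we have $z_j\le n$ for all $j$. In particular, $\E X_{16}\le32ne^{-t/100}$ at time $t$ into the round.

An interaction changes $X_4$ by at most the combined weight of its two participants. The squared jumps of $X_4$ therefore accumulate at rate at most $2X_{16}$, and their expected sum over the round is $O(n)$. At the start of the round, $X_4\le4(\eta n+n)\le8n$. Apply Lemma~\ref{lem:drift}(ii) with $\lambda=\eta n/4$. With probability $1-O(1/n)$, throughout the second half of the round,
\[
\sum_{\ell>j}4^{\ell-j}\le\tfrac43X_4\le\tfrac43\big(8ne^{-\tau/200}+\eta n/2\big)\le\eta n .
\]

\emph{Cancellations.} During the second half of the round, the tokens above level $j$ have total mass at most $\eta n2^j$. By Lemma~\ref{lem:light}, so do the tokens below level $j$. While $M>3\eta n2^j$, each sign therefore has more than $\eta n$ tokens of level $j$. These cancel at rate at least $\eta^2n$, and each cancellation lowers $M$ by $2^j$. Initially $M\le6\eta n2^j$, so $\lceil3\eta n\rceil$ cancellations suffice. Since $\eta^2n\cdot\tau/2\ge16\eta n$, a Chernoff bound gives $M\le3\eta n2^j$ at time $e_j$, except with probability $e^{-\Omega(n)}$. This proves \eqref{eq:round}.

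Finally, let $S=0$. After $e_0$ the total mass is at most $6\eta n$, we have $\bar h\le1/4$, and core $3$ continues for time at least $D$. The drift bound for $X_4$ with $j=0$ remains valid during this time. By Lemma~\ref{lem:drift}(iii), $X_4$ vanishes w.h.p.
\end{proof}

\subsection{Catching Up and Building the Certificate}

In the next three lemmas, assume that $S\ne0$ and let $\sigma$ be its sign. Tokens of sign $-\sigma$ are \emph{minority tokens}. A token is \emph{typical} if it has sign $\sigma$ and its level lies in $[j^*-7,j^*]$. The clocks do not know $j^*$, so the sweep continues past it and may fill all main workers. Conservation of mass shows that this does no harm.

\begin{lemma}\label{lem:typical}
W.h.p., there are at least $n/32$ typical tokens at all times from $e_{j^*}$ to the end of core $8$.
\end{lemma}

\begin{proof}
By \eqref{eq:critical}, the tokens of sign $\sigma$ have mass greater than $n2^{j^*}/24$. By \eqref{eq:round}, the mass above level $j^*$ is, and remains, at most $\eta n2^{j^*}$. The mass below level $j^*-7$ is at most $n2^{j^*}/256$. The typical tokens thus have mass at least $(1/24-1/256-\eta)n2^{j^*}\ge n2^{j^*}/32$, and each has mass at most $2^{j^*}$.
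\end{proof}

\begin{lemma}\label{lem:catchup}
W.h.p., every minority token has level at most $j^*-27$ at the end of core $5$.
\end{lemma}

\begin{proof}
The sweep never fills an empty reserve. By Lemma~\ref{lem:merge}, at least $n/9-\eta n\ge n/10$ reserves are therefore empty and unlabeled at the end of core $4$. Each stays so until it takes a label. During core $5$ this happens at rate at least $1/32$, so w.h.p.\ all have taken labels within $O(\log n)$ time of its start.

Call a label \emph{good} if it was copied from a typical token. A label is copied from a uniformly random token. By Lemma~\ref{lem:typical}, it is good with probability at least $1/32$ given the past. By a Chernoff bound, w.h.p.\ at least $n/400$ good labels are taken. No worker is in merge mode, so a label disappears only when it is used for a split.

Put $f=j^*-34$. A good label can only be used by a minority token of level above $f$. Consider the sum of $2^{\ell-f}-1$ over the minority tokens of level at least $f$. It is nonnegative, never increases, and drops by $1$ with every such split. By \eqref{eq:round}, it starts at no more than $M/2^f\le3\eta2^{34}n<n/800$. So at least $n/800$ good labels remain for the rest of the core.

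Every good label accepts every minority token of level above $j^*-27$. Let $X\le n4^H$ be the sum of $4^\ell$ over these tokens. Each splits at rate at least $1/800$, which removes at least half of its contribution. So $X$ has drift at most $-X/1600$, and Lemma~\ref{lem:drift}(iii) applies.
\end{proof}

\begin{lemma}\label{lem:sort}
W.h.p., the pair $(\sigma,j^*-7)$ certifies the configuration at the start of core $8$.
\end{lemma}

\begin{proof}
After core $6$ the only token rule in use is the swap, which never lowers the level held by a judge. By Lemmas~\ref{lem:roles} and~\ref{lem:typical}, at least $n/32-n/128$ typical tokens are held by non-judges at all times. During core $7$, a judge without a token of level at least $j^*-7$ therefore obtains one at rate at least $3/128$. W.h.p.\ all judges do so within $O(\log n)$ time.

By Lemma~\ref{lem:catchup}, all minority tokens have level at most $(j^*-7)-20$. In particular, the tokens of the judges have sign $\sigma$. There are no debts by Lemma~\ref{lem:merge}.
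\end{proof}

We now allow $S=0$ again.

\begin{lemma}\label{lem:pass}
From any fresh configuration, w.h.p.\ a final configuration is reached within $O(\log n)$ time.
\end{lemma}

\begin{proof}
W.h.p.\ some pair $(s,\theta)$ certifies the configuration at the start of core $8$. For $S\ne0$ this is Lemma~\ref{lem:sort}. For $S=0$, there are no debts and all tokens have level $0$ by Lemmas~\ref{lem:merge} and~\ref{lem:round}, so $(0,20)$ is such a pair.

At that moment all workers are at rest and all clocks are running in block $8$. Until an alarm is raised, the workers remain at rest and the tokens do not change. Every claim that appears is thus of the form $(s,\theta')$ with $\theta'\ge\theta$. None of the three conditions for an alarm can then hold, so no alarm is ever raised. Lemma~\ref{lem:check} completes the proof.
\end{proof}

\paragraph{Complexity.}
The preceding lemmas apply after any history. A failed attempt can therefore be followed by another one with the same guarantee.

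\begin{theorem}\label{thm:main}
There are constants $C$ and $n_0$ such that, for every $n\ge n_0$, the protocol of Section~\ref{sec:protocol} has the following properties. It uses $O(\log n)$ states. Its transitions are deterministic and symmetric, and depend on $n$ only through $\lceil\log n\rceil$. Start it in any reachable configuration, keep the inputs fixed, and use the uniformly random scheduler. Let $T$ be the parallel time until the configuration is silent and all nodes output $\operatorname{sgn}(\sum_ux_u)$. Then
\[
\Pr[T>t]\le2^{-t/C}\qquad\text{for all }t\ge C\log n .
\]
In particular, $\E[T^q]=O(\log^qn)$ for every fixed $q\ge1$.
\end{theorem}

\begin{proof}
Each of the following steps takes $O(\log n)$ time w.h.p. The configuration becomes complete (Lemma~\ref{lem:roles}). It then becomes final, or an alarm is raised (Lemma~\ref{lem:check}). An alarm leads to a fresh configuration (Lemma~\ref{lem:alarm}), and from there to a final one (Lemma~\ref{lem:pass}). A final configuration is silent and correct (Lemma~\ref{lem:final}).

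The number of interactions in time $t$ is Poisson with mean $(n-1)t/2$. Hence there is an integer constant $K$ such that, for large $n$, any reachable configuration becomes final within $Kn\lceil\log n\rceil$ interactions with probability at least $1-n^{-1/3}$. If it does not, the resulting configuration is again reachable. By the Markov property,
\[
\Pr[T>t]\le n^{-\frac13\lfloor t/(K\lceil\log n\rceil)\rfloor}.
\]
This gives the tail bound with $C=12K$. The moment bounds follow by integration.
\end{proof}

No protocol has asymptotically better time bounds, even from initial configurations. The initial output of a black node is wrong either on the all-black input or on an input with $\lfloor n/3\rfloor$ black nodes. On that input, $\Omega(n)$ particular nodes must interact before the protocol stabilizes. This takes $\Omega(\log n)$ expected parallel time by the coupon collector bound. Moreover, one such node avoids the first $tn$ interactions with probability at least $(1-2/n)^{tn}\ge e^{-4t}$.

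\section{Symmetric Clocks with Unequal Sides}\label{sec:left}

It remains to prove Lemma~\ref{lem:left}. The clocks of~\cite{BKKP} start from equal counters and satisfy $|L|=|R|$. Ours start from unequal counters, and an adversary has some control over the sizes of the two sides, so we give a direct proof.

Let $\mu$ be the average counter of the uncapped process. Put $y_v=c_v-\mu$ and $\Gamma_a=\sum_v\cosh(ay_v)$, where $v$ ranges over the clocks.

\begin{lemma}\label{lem:gamma}
For $0<a\le2\alpha$, the drift of $\Gamma_a$ is at most $-\frac{a\nu}{972}(\Gamma_a-2m)$.
\end{lemma}

\begin{proof}
Write $g_v=\sinh(ay_v)$. Let $\bar g$, $\bar g_L$ and $\bar g_R$ be its averages over all clocks, over $L$ and over $R$. If clock $u$ is incremented, then $y_u$ grows by $1-1/m$ and every other $y_v$ falls by $1/m$. By Taylor's theorem, the change in $\Gamma_a$ is at most
\begin{equation}\label{eq:taylor}
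a(g_u-\bar g)+a^2\big(\cosh(ay_u)+\Gamma_a/m^2\big).
\end{equation}
A tick involves a uniformly random pair $(l,r)\in L\times R$, and $g_u=\min(g_l,g_r)$. Let $\Delta=\E|g_l-g_r|$. Each side contains at least $m/81$ clocks, and $|\bar g_L-\bar g_R|\le\Delta$. Hence
\begin{equation}\label{eq:first}
\E g_u-\bar g=\Big(\frac12-\frac{|L|}m\Big)(\bar g_L-\bar g_R)-\frac\Delta2\le-\frac\Delta{81}.
\end{equation}

We next bound $\Delta$ from below. Let $v$ and $v'$ be independent uniformly random clocks. Then $\E|g_v-g_{v'}|\le2\Delta$: when the two lie on the same side, apply the triangle inequality through a random clock on the other side. Let $z$ be a median of the values $y_v$, so that $g^*=\sinh(az)$ is a median of the values $g_v$. A median minimizes the mean absolute deviation, so $\E|g_v-g^*|\le2\Delta$.

Suppose that $z\ge0$; the case $z<0$ is the mirror image. The $y_v$ have mean zero, so their negative and positive parts satisfy $\E y_v^-=\E y_v^+\ge z/2$. At most half of the $y_v$ are negative, and $\sinh$ is convex on $[0,\infty)$ and vanishes at $0$. By Jensen's inequality,
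\[
\E|g_v-g^*|\ge\E\sinh(ay_v^-)\ge\tfrac12\sinh(2a\,\E y_v^-)\ge g^*/2 .
\]
Thus $\E|g_v|\le\E|g_v-g^*|+g^*\le6\Delta$. Since $\cosh x\le|\sinh x|+1$, we obtain $\Delta\ge(\Gamma_a/m-1)/6$.

Finally, $\E\cosh(ay_u)\le\E[\cosh(ay_l)+\cosh(ay_r)]\le81\Gamma_a/m$. By \eqref{eq:taylor} and \eqref{eq:first}, the expected change in one tick is at most
\[
-\frac a{486}\Big(\frac{\Gamma_a}m-1\Big)+82a^2\frac{\Gamma_a}m\ \le\ -\frac a{972}\Big(\frac{\Gamma_a}m-2\Big).
\]
Ticks occur at rate $|L||R|/n=\nu m$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:left}]
Initially $\Gamma_{2\alpha}\le ne^{2\alpha G\log n}$. By Lemmas~\ref{lem:drift}(i) and~\ref{lem:gamma}, we can choose $t_0=O(\log n)$ so that $\E\Gamma_{2\alpha}(t)\le3n$ for all $t\ge t_0/2$. We also take $t_0$ large enough that $n^2e^{-\alpha\nu t_0/1944}\le1$. Since $\Gamma_\alpha\le\Gamma_{2\alpha}$, Markov's inequality gives $\Gamma_\alpha(t_0/2)\le n^2$ w.h.p.

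An increment of $u$ changes $\Gamma_\alpha$ by at most $\cosh(\alpha y_u)+\Gamma_\alpha/m$ in absolute value. By $\cosh^2x\le\cosh2x$ and the Cauchy--Schwarz inequality, the square of this quantity is at most $2\cosh(2\alpha y_u)+2\Gamma_{2\alpha}/m$. Each clock is incremented at rate at most $1$, so the squared jumps of $\Gamma_\alpha$ accumulate at rate at most $4\Gamma_{2\alpha}$. Their expected sum over $[t_0/2,Q\log n]$ is therefore $O(n\log n)$. Apply Lemma~\ref{lem:drift}(ii) from time $t_0/2$ with $\lambda=n/10$. W.h.p.,
\[
\Gamma_\alpha(t)\le1+2m+n/5\le2.3n\qquad\text{for all }t\in[t_0,Q\log n].
\]

The ticks form a Poisson process of rate $\nu m$, and each raises $\mu$ by $1/m$. So $\mu(t)-\bar c(t)$ is a martingale of variance $\nu t/m$. By Doob's inequality, w.h.p.\ it stays within $\pm1$ until time $Q\log n$. As $e^{|x|}\le2\cosh x$, the sum in \eqref{eq:clock} is then at most $2e^\alpha\cdot2.3n\le5n$.
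\end{proof}

\end{document}
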